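\documentclass{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem*{thmD}{Theorem D}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{On the price of immunity to the reversal bias\\ for pairwise social choice correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The Minimax social choice correspondence is neutral, depends only on pairwise comparisons, satisfies positive involvement and has a vanishing proportion of ties. Within the class of correspondences with those four properties, we determine exactly how much of the majority principle must be given up to remove the reversal bias. A member of the class which is immune to that bias, and elects every alternative ranked first by more than a share $\alpha$ of the voters, exists for every number of alternatives if and only if $\alpha\ge 2/3$. If we ask instead that no alternative ranked last by more than a share $\beta$ be elected, the condition is $\alpha(1+\beta)\ge 1$, for $\alpha,\beta\in[1/2,1)$. Simple variants of Minimax attain both bounds. Without the restriction to pairwise comparisons, the quota $3/5$ is attainable.
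\end{abstract}

\noindent \textbf{Keywords:} reversal bias; Minimax social choice correspondence; positive involvement; qualified majorities.

\vspace{2mm}

\noindent \textbf{JEL classification:} D71.

\noindent \textbf{MSC classification:} 91B14.

\section{Introduction}

Suppose that the members of a committee rank $n\ge 2$ alternatives, and that a social choice correspondence ({\sc scc}) turns their preference profile into a nonempty set of winners. If everybody turns her ranking upside down, an alternative that was the only winner should not be the only winner again. Following the ideas of Saari and Barney (2003), Bubboloni and Gori (2016) call a failure of this requirement the reversal bias. They determine the numbers of individuals and alternatives for which it affects the Minimax {\sc scc}, which minimizes the largest pairwise opposition to the winner. Their first example is the profile
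\[
\left[
\begin{array}{cccccc}
1 & 1 & 1 & 2 & 3 & 4 \\
2 & 3 & 4 & 3 & 4 & 2 \\
3 & 4 & 2 & 4 & 2 & 3 \\
4 & 2 & 3 & 1 & 1 & 1
\end{array}
\right]
\]
whose columns are the individual rankings. Everybody ranks alternative $1$ first or last, and the other alternatives form a majority cycle. Minimax selects only $1$, both at this profile and at its reversal.

It is natural to ask whether Minimax can be repaired without losing its merits. Minimax is neutral, and it is pairwise, that is, it only needs to know how many individuals prefer each alternative to each other one. The proportion of profiles at which it has several winners vanishes as the committee grows. It also satisfies positive involvement (Saari, 1995): a winner is still a winner after the arrival of an individual who ranks it first. Most {\sc scc}s that select the Condorcet winner lack this last property (P\'erez, 2001). We call {\it regular} the {\sc scc}s having all four properties.

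The Borda {\sc scc} is regular and immune to the reversal bias, but it gives majorities little power. Say that a {\sc scc} satisfies the $\alpha$-majority principle if an alternative ranked first by more than a share $\alpha$ of the individuals is always the only winner. Minimax satisfies it for $\alpha=1/2$, whereas Borda needs $\alpha\ge (n-1)/n$ (Baharad and Nitzan, 2002). Our first result gives the best quota that does not depend on $n$.\footnote{Theorems A, B and C are contained in Corollary \ref{cor}, and Theorem D in Proposition \ref{triple}.}

\begin{thmA}
Let $\alpha\in[1/2,1)$. A regular {\sc scc} which satisfies the $\alpha$-majority principle and is immune to the reversal bias exists for every $n$ if and only if $\alpha\ge 2/3$.
\end{thmA}

The bound is attained by minimizing the sum of the largest and the smallest pairwise opposition. It is the same for the three types of reversal bias introduced by Bubboloni and Gori.

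Profiles like the one above also lead Minimax to elect an alternative that most individuals rank last. Say that a {\sc scc} has the $\beta$-majority loser property if it never selects an alternative ranked last by more than a share $\beta$ of the individuals. We find the whole trade-off between the two quotas.

\begin{thmB}
Let $\alpha,\beta\in[1/2,1)$. A regular {\sc scc} which satisfies the $\alpha$-majority principle and has the $\beta$-majority loser property exists for every $n$ if and only if $\alpha(1+\beta)\ge 1$.
\end{thmB}

In particular, the least quota that can serve both to elect and to reject is $(\sqrt5-1)/2$. Theorems A and B remain true if the quotas refer to the pairwise victories of a Condorcet winner and to the pairwise defeats of a Condorcet loser. At the simple majority quota we get an extreme form of the example.

\begin{thmC}
Let $0<\varepsilon\le 1/2$ and $n\ge(44/\varepsilon)^3$. For every regular {\sc scc} satisfying the $1/2$-majority principle, there is a profile at which the only winner is ranked last by more than a share $1-\varepsilon$ of the individuals and is also the only winner at the reversed profile.
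\end{thmC}

Finally, the restriction to pairwise comparisons has a real cost.

\begin{thmD}
For every $n$, there is a neutral {\sc scc} with a vanishing proportion of ties which satisfies positive involvement and the $3/5$-majority principle, is immune to the reversal bias and never selects a Condorcet loser.
\end{thmD}

The closest earlier work is due to Holliday (2024, 2026). In the second paper he proves that the Condorcet winner and loser criteria, positive involvement and resolvability are incompatible. His theorem needs only five alternatives, assumes neither neutrality nor pairwise dependence, and limits ties in a different way, so it is not a special case of ours. It concerns simple majorities, and does not say how far the criteria must be relaxed to become compatible. Theorem B answers that question for regular {\sc scc}s. Quotas for electing and rejecting have been computed for many individual {\sc scc}s by Baharad and Nitzan (2002, 2003), Courtin et al. (2015), and Kondratev and Nesterov (2020). Here we optimize them over a class defined by axioms. Some limit on ties is indispensable, as is shown by the Split Cycle {\sc scc} of Holliday and Pacuit (2023).

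The work lies in the impossibility statements. We start from a large version of the example above, built around an alternative $x$, and suppose that $x$ loses. Like Holliday (2026), we alternately add individuals who rank the current winner first and remove individuals who rank $x$ first, so that $x$ keeps losing. The added individuals rank $x$ second. If the current winner changes at every step, no single alternative gains much against $x$, and in the end $x$ reaches the quota $\alpha$, which is a contradiction. The usual way to rule out a winner, due to Moulin (1988) and P\'erez (2001), turns one of its opponents into a Condorcet winner, and it loses its strength when $\alpha>1/2$. We replace it by a symmetry argument that does not involve $\alpha$ (Lemma \ref{exchange}), and construct profiles in which that argument rules out all the previous winners at once.

We do not know whether neutrality can be dropped from Theorems A, B and C, nor whether $3/5$ is optimal in Theorem D. Our bounds on $n$ are not meant to be sharp, and we give no bound on the number of individuals.

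\section{Preliminary definitions}

Let $N=\{1,\dots,n\}$, with $n\ge2$, and let $\mathcal L$ be the set of linear orders on $N$. For $x\in N$, let $\mathcal L_x$ be the set of the orders ranking $x$ first. Individuals are anonymous and their number is variable. Thus a {\it profile} is a nonzero function $p$ from $\mathcal L$ to the nonnegative integers, and $|p|=\sum_v p(v)$ is its number of individuals. An order $v$ is identified with the corresponding one-individual profile. We write $v^r$ for the reversal of $v$ and define $p^r$ by $p^r(v)=p(v^r)$. For distinct $x,y\in N$, let $M_p(x,y)$ be the number of individuals ranking $x$ above $y$. We call $M_p$ the {\it matrix} of $p$.

A {\sc scc} is a function $C$ assigning a nonempty subset of $N$ to every profile. We say that $C$
\begin{itemize}
\item is {\it neutral} if it commutes with the permutations of $N$;
\item is {\it pairwise} if $M_p=M_{p'}$ implies $C(p)=C(p')$;\footnote{Compare the class C2 of Fishburn (1977). Since $M_p$ determines $|p|$, this is weaker than requiring $C$ to depend only on the majority margins.}
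\item satisfies {\it positive involvement} if $x\in C(p)$ and $v\in\mathcal L_x$ imply $x\in C(p+v)$;
\item is {\it asymptotically resolute} if, among the profiles with at most $H$ individuals, the proportion of those with $|C(p)|>1$ tends to $0$ as $H\to\infty$; equivalently, their number is $o(H^{n!})$.
\end{itemize}
A {\sc scc} with these four properties is {\it regular}.

Following Bubboloni and Gori (2016), $C$ suffers the {\it reversal bias (of type 1)} if $C(p)=C(p^r)$ is a singleton for some $p$. It suffers the bias {\it of type 2} [{\it of type 3}] if $C(p)\cap C(p^r)\ne\varnothing$ for some $p$ with $|C(p)|=1$ [with $C(p)\neq N$]. Immunity to type 3 implies immunity to type 2, which implies immunity to type 1.

Let $\alpha,\beta\in[1/2,1)$. We say that $C$ satisfies the {\it $\alpha$-majority principle} if $C(p)=\{x\}$ whenever more than $\alpha|p|$ individuals rank $x$ first, and the {\it $\alpha$-Condorcet principle} if $C(p)=\{x\}$ whenever $M_p(x,y)>\alpha|p|$ for all $y\ne x$. It has the {\it $\beta$-majority loser property} if $x\notin C(p)$ whenever more than $\beta|p|$ individuals rank $x$ last, and the {\it $\beta$-Condorcet loser property} if $x\notin C(p)$ whenever $M_p(y,x)>\beta|p|$ for all $y\neq x$. In both cases the Condorcet version implies the majority version.

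\section{The Midrange {\sc scc} and its optimality}

For a profile $p$ and $x\in N$, set
\[
L_p(x)=\max_{y\ne x}M_p(y,x),\qquad \ell_p(x)=\min_{y\ne x}M_p(y,x),\qquad b_p(x)=\sum_{y\ne x}M_p(y,x).
\]
The Minimax {\sc scc} minimizes $L_p$ and the Borda {\sc scc} minimizes $b_p$. For $\beta\in[1/2,1)$, let $C_\beta(p)$ be the set of the alternatives $x$ which lexicographically minimize
\[
\big(\beta L_p(x)+(1-\beta)\ell_p(x),\; b_p(x)\big).
\]
The first component is the Hurwicz criterion of decision theory, applied to pairwise oppositions. We call $C_{1/2}$ the {\it Midrange} {\sc scc}.

\begin{proposition}\label{mid}
Let $\alpha,\beta\in[1/2,1)$ with $\alpha(1+\beta)\ge1$. Then $C_\beta$ is regular, satisfies the $\alpha$-Condorcet principle and has the $\beta$-Condorcet loser property. Moreover, $C_{1/2}$ is immune to the reversal bias of type 3.
\end{proposition}

\begin{proof}
Clearly $C=C_\beta$ is neutral and pairwise. Adding $v\in\mathcal L_x$ does not change the pair associated with $x$. For every other alternative, it does not decrease the first component and it increases the second. Hence
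\begin{equation}\label{strong}
x\in C(p)\ \mbox{ and }\ v\in\mathcal L_x\quad\mbox{imply}\quad C(p+v)=\{x\}.
\end{equation}
This gives positive involvement. It also gives asymptotic resoluteness. Indeed, fix $x$ and $v\in\mathcal L_x$. Among profiles differing only in the value $p(v)$, at most one has $x$ as one of several winners. So at most $n(H+1)^{n!-1}$ profiles with $|p|\le H$ have several winners.

Let now $h=|p|$, and call score the first component. If $M_p(x,y)>\alpha h$ for all $y\neq x$, then the score of $x$ is less than $(1-\alpha)h$, while every other score exceeds $\beta\alpha h\ge(1-\alpha)h$. Thus $C_\beta(p)=\{x\}$.

Let $\mu=M_p(y,z)$ be the largest entry of $M_p$. Then
\begin{equation}\label{best}
L_p(y)\le\mu\quad\mbox{and}\quad \ell_p(y)=h-\mu,
\end{equation}
so the score of $y$ is at most $(2\beta-1)\mu+(1-\beta)h\le\beta h$. An alternative $x$ with $\ell_p(x)>\beta h$ has a larger score and is not selected.

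Finally, $L_{p^r}+\ell_{p^r}=2h-(L_p+\ell_p)$ and $b_{p^r}=(n-1)h-b_p$. So an element of $C_{1/2}(p)\cap C_{1/2}(p^r)$ has both the least and the greatest pair at $p$, which forces $C_{1/2}(p)=N$.
\end{proof}

Our main result shows that, when alternatives are many, no regular {\sc scc} has better quotas. It is proved in Section \ref{proofs}.

\begin{theorem}\label{main}
Let $\alpha,\beta\in[1/2,1)$ be such that $\delta=1-\alpha(1+\beta)>0$, and let $n\ge(22/\delta)^3$. Let $C$ be a regular {\sc scc} satisfying the $\alpha$-majority principle. Then, for every $x\in N$, there is a profile $p$ in which more than $\beta|p|$ individuals rank $x$ last and such that
\[
C(p)=C(p^r)=\{x\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\alpha,\beta\in[1/2,1)$ and $j\in\{1,2,3\}$.
\begin{itemize}
\item[(i)] A regular {\sc scc} satisfying the $\alpha$-majority principle and immune to the reversal bias of type $j$ exists for every $n$ if and only if $\alpha\ge2/3$.
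\item[(ii)] A regular {\sc scc} satisfying the $\alpha$-majority principle and having the $\beta$-majority loser property exists for every $n$ if and only if $\alpha(1+\beta)\ge1$.
\item[(iii)] If $0<\varepsilon\le1/2$ and $n\ge(44/\varepsilon)^3$, then the conclusion of Theorem \ref{main} holds with $\beta=1-\varepsilon$ for every regular {\sc scc} satisfying the $1/2$-majority principle.
\end{itemize}
In (i) and (ii), any of the majority conditions may be replaced by its Condorcet version.
\end{corollary}

\begin{proof}
Proposition \ref{mid} gives sufficiency for the strongest versions of the conditions, and Theorem \ref{main} gives necessity for the weakest ones. For (i) take $\beta=1/2$. For (iii) note that $\delta=\varepsilon/2$.
\end{proof}

\section{A {\sc scc} based on triples}

We now show that information about triples of alternatives lowers the quota. Let $M_p(z;x,w)$ be the number of individuals ranking $z$ above both $x$ and $w$, where $w=x$ is allowed. Set
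\[
S_p(x)=L_p(x)+\ell_p(x),\qquad \varphi_p(x)=\max_{z\ne x}\Big(M_p(z,x)+\min_{w\ne z}M_p(z;x,w)\Big),
\]
and let $Tr(p)$ be the set of the alternatives $x$ which lexicographically minimize
\[
\big(\max\{\varphi_p(x),S_p(x)\},\;S_p(x),\;b_p(x)\big).
\]

\begin{proposition}\label{triple}
The {\sc scc} $Tr$ is neutral and asymptotically resolute. It satisfies positive involvement and the $3/5$-Condorcet principle, has the $1/2$-Condorcet loser property, and is immune to the reversal bias of type 3.
\end{proposition}

\begin{proof}
Neutrality is clear. Adding $v\in\mathcal L_x$ leaves the three components of $x$ unchanged, decreases no component of another alternative and increases its third one. So \eqref{strong} holds, and with it positive involvement and asymptotic resoluteness.

Let $h=|p|$ and suppose that $M_p(x,y)>3h/5$ for all $y\ne x$. Then $\varphi_p(x)$ and $S_p(x)$ are at most $2L_p(x)<4h/5$. For $y,w\neq x$ we have $M_p(x;y,w)>h/5$, so that $\varphi_p(y)>4h/5$. Thus $Tr(p)=\{x\}$.

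Let now $p$ be arbitrary. Suppose that $\varphi_p(y)>h$. Since $\min_{w\neq z}M_p(z;y,w)\le h-L_p(z)$, there is $z$ with $M_p(z,y)>L_p(z)$.\footnote{This is the inequality used by Moulin (1988) and P\'erez (2001). In the terminology of Holliday (2024), $y$ is not defensible.} Then $L_p(z)<L_p(y)$ and $S_p(z)\le L_p(z)+h-M_p(z,y)<h$. This has two consequences.
\begin{itemize}
\item[(a)] If the set $\{y:S_p(y)<h\}$ is nonempty, then an element $y$ minimizing $L_p$ on it has $\varphi_p(y)\le h$.
\item[(b)] If that set is empty, then $\varphi_p(y)\le h$ for all $y$.
\end{itemize}
By \eqref{best}, some alternative has $S_p\le h$. Hence, in both cases, the first component of a winner is at most $h$. An alternative with $\ell_p>h/2$ has $S_p>h$, and so it is not a winner.

Finally, let $x\in Tr(p)\cap Tr(p^r)$. As $S_{p^r}=2h-S_p$, the first two components of $x$ equal $h$ at both profiles. By (a), no alternative has second component less than $h$ at either profile. So $S_p$ and $S_{p^r}$ are constantly equal to $h$ and, by (b), so are the first components. Then $x$ minimizes both $b_p$ and $(n-1)h-b_p$, and $Tr(p)=N$.
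\end{proof}

\section{Proof of Theorem \ref{main}}\label{proofs}

Throughout this section, $C$ is a regular {\sc scc} satisfying the $\alpha$-majority principle. Section \ref{limit} passes to very large committees, where ties can be controlled. Section \ref{sym} contains the symmetry argument. Sections \ref{constr} and \ref{excl} construct and analyse the profiles, and Section \ref{end} concludes.

\subsection{Weighted profiles and limit winners}\label{limit}

A {\it weighted profile} is a function $p:\mathcal L\to[0,\infty)$. It is {\it positive} if all its values are. We define $|p|$, $p^r$ and $M_p$ as before. Let $V$ be the space of the real matrices $M$, indexed by the ordered pairs of distinct alternatives, for which $M(x,y)+M(y,x)$ does not depend on the pair. Its dimension is $\nu=\binom n2+1$. Let $\Lambda$ be the lattice of the integer matrices in $V$. Norms and balls refer to the maximum norm, and balls are open. The {\it column $y$} of $M$ is $(M(z,y))_{z\neq y}$.

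Let $\Omega$ be the set of the matrices of positive weighted profiles. Let $K_y$ be the set of the matrices of weighted profiles with support contained in $\mathcal L_y$, and $K_y^\circ$ the set of those of weighted profiles with support equal to $\mathcal L_y$. Matrices in $K_y$ have column $y$ equal to zero.

\begin{lemma}\label{lattice}
The set $\Omega$ is open in $V$, and the following facts hold.
\begin{itemize}
\item[(i)] Let $p$ be a positive weighted profile and $\varepsilon>0$. There are $\lambda,\kappa>0$ such that, for all large $H$, every $M\in\Lambda$ with $\|M-HM_p\|<\lambda H$ is the matrix of at least $\kappa H^{n!-\nu}$ profiles $p'$ with $\|p'-Hp\|<\varepsilon H$.
\item[(ii)] Let $A\in K_y^\circ$. There is $\lambda>0$ such that, for all large $H$, every $M\in\Lambda$ with column $y$ equal to zero and $\|M-HA\|<\lambda H$ is the matrix of a profile with support contained in $\mathcal L_y$.
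\end{itemize}
\end{lemma}

\begin{proof}
The linear map $p\mapsto M_p$ sends $\mathbb Z^{\mathcal L}$ onto $\Lambda$, by an argument in the style of McGarvey (1953). Subtracting a multiple of the matrix of a fixed order makes an element of $\Lambda$ antisymmetric. An antisymmetric integer matrix is an integer combination of differences $M_v-M_{v'}$, where $v$ and $v'$ differ by a swap of two adjacent alternatives. In particular, the map from $\mathbb R^{\mathcal L}$ to $V$ is onto, hence open, and $\Omega$ is open.

Choose a linear right inverse $\Phi$ sending $\Lambda$ into $\mathbb Z^{\mathcal L}$. In (i) we may assume $\varepsilon<\min_v p(v)$. Round $Hp$ to an integer vector $\bar p$. For $\lambda$ small and $H$ large, $\bar p+\Phi(M-M_{\bar p})$ is an integer vector within $\varepsilon H/2$ of $Hp$, and its matrix is $M$. We may add to it any integer vector of the kernel with norm less than $\varepsilon H/2$. The integer kernel has rank $n!-\nu$, and (i) follows.

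The same argument shows that $\mathbb Z^{\mathcal L_y}$ is mapped onto the set of the elements of $\Lambda$ with column $y$ equal to zero, and gives (ii).
\end{proof}

Let $W_y=\{M_p: p \mbox{ is a profile and } y\in C(p)\}$. As $C$ is pairwise, $y\in C(p)$ if and only if $M_p\in W_y$. Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers $H$. For $X\subseteq\Lambda$ and a ball $U$ of $V$, set
\[
D(X,U)=\lim_{\mathcal U}\,H^{-\nu}\,|X\cap HU|.
\]
This quantity is monotone in both arguments and finitely subadditive in $X$, and $D(\Lambda,U)>0$. For $M\in\Omega$, define the set of {\it limit winners}
\[
C^*(M)=\{y\in N: D(W_y,U)>0\mbox{ for every ball $U$ containing }M\}.
\]
Since $C$ is neutral, so is $C^*$.

\begin{lemma}\label{basic}
Let $M\in\Omega$. Then:
\begin{itemize}
\item[(i)] $C^*(M)\ne\varnothing$, and $C^*(M')\subseteq C^*(M)$ for all $M'$ close enough to $M$.
\item[(ii)] If $M=M_p$, where $p$ is positive and gives $\mathcal L_x$ weight greater than $\alpha|p|$, then $C^*(M)=\{x\}$.
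\end{itemize}
\end{lemma}

\begin{proof}
Let $U$ be a small enough ball around $M$. Then $D(W_y,U)=0$ for all $y\notin C^*(M)$, which gives the inclusion in (i). By Lemma \ref{lattice}(i), the sets $W_y$ cover $\Lambda\cap HU$ for large $H$, so $C^*(M)\neq\varnothing$. Under the assumption of (ii), every element of $\Lambda\cap HU$ is, for large $H$, the matrix of a profile in which more than a share $\alpha$ of the individuals rank $x$ first. Hence it is in no $W_y$ with $y\neq x$.
\end{proof}

The next lemma is the only place where positive involvement and asymptotic resoluteness are used.

\begin{lemma}\label{conflict}
Let $M,M'\in\Omega$, $y\in C^*(M)$ and $x\ne y$.
\begin{itemize}
\item[(i)] If $M+A=M'+B$ with $A\in K_y^\circ$ and $B\in K_x^\circ$, then $x\notin C^*(M')$.
\item[(ii)] If $M+A=M'+B$ with $A\in K_y$ and $B\in K_x$, then $C^*(M')\ne\{x\}$.
\end{itemize}
\end{lemma}

\begin{proof}
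$(i)$ Assume that $x\in C^*(M')$ and put $F=M+A\in\Omega$. Then $F$ shares its column $y$ with $M$ and its column $x$ with $M'$. Fix a small $\lambda>0$. Let $E_H$ be the set of the columns $y$ of the matrices in $W_y$ at distance less than $\lambda H$ from $HM$. Define $E'_H$ in the same way from $x$ and $M'$. Each column comes from $O(H^{\nu-n+1})$ such matrices, so both $|E_H|/H^{n-1}$ and $|E'_H|/H^{n-1}$ have a positive limit along $\mathcal U$.

An element of $\Lambda$ is specified by freely choosing its column $y$, its column $x$, and one entry for each unordered pair in $N\setminus\{x,y\}$. These are $\nu$ integers in all. Choose column $y$ in $E_H$, column $x$ in $E'_H$, and the other coordinates within $\lambda H$ of those of $HF$. We obtain a set $X_H$ of matrices within $3\lambda H$ of $HF$, with $\lim_{\mathcal U}H^{-\nu}|X_H|>0$.

Let $F'\in X_H$, and take $M_1\in W_y$ within $\lambda H$ of $HM$ and with the same column $y$ as $F'$. Then $F'-M_1$ has column $y$ equal to zero and is within $4\lambda H$ of $HA$. For $\lambda$ small and $H$ large, Lemma \ref{lattice}(ii) and positive involvement give $F'\in W_y$. In the same way $F'\in W_x$. By Lemma \ref{lattice}(i) applied at $F$, there are then at least $\kappa H^{n!-\nu}|X_H|$ profiles with $O(H)$ individuals at which both $x$ and $y$ win. This contradicts asymptotic resoluteness.

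$(ii)$ Fix $A_0\in K_y^\circ$ and $B_0\in K_x^\circ$. For small $\varepsilon>0$, (i) gives $x\notin C^*(M'+\varepsilon A_0-\varepsilon B_0)$. By Lemma \ref{basic}(i), that set is a nonempty subset of $C^*(M')$.
\end{proof}

\subsection{An exchange lemma}\label{sym}

We show that $y$ is not a limit winner when it loses heavily to an alternative $y'$ whose column becomes smaller than that of $y$ after two of its entries are exchanged.

\begin{lemma}\label{exchange}
Let $M\in\Omega$, let $y,y',x,u\in N$ be distinct, and let $\sigma$ be the permutation $(y\;y')(x\;u)$. Set
\[
s=M(y',y)-M(u,x),\qquad s'=M(y',y)-M(x,u),
\]
and assume that
\begin{align}
0&<M(z,y)-M(\sigma z,y')<\min\{s,s'\}&&\mbox{for all }z\notin\{y,y'\},\label{ca}\\
-s'&<M(w,u)-M(w,x)<s&&\mbox{for all }w\notin\{y,y',x,u\}.\label{cb}
\end{align}
Then $y\notin C^*(M)$.
\end{lemma}

\begin{proof}
We first construct $A\in K_y$ such that $M+A$ is invariant under $\sigma$. Denote by $d_z$ and $c_w$ the middle terms of \eqref{ca} and \eqref{cb}. Take two divisible populations, of weights $s$ and $s'$, in which everybody ranks $y$ first. They rank $y',x,u$ as follows.
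\[
\begin{array}{l|cc|cc}
&\multicolumn{2}{c|}{\mbox{first population}}&\multicolumn{2}{c}{\mbox{second population}}\\ \hline
\mbox{weight}& d_x & s-d_x & d_u & s'-d_u\\ \hline
& u & y' & x & y'\\
& y' & u & y' & x\\
& x & x & u & u
\end{array}
\]
Each remaining alternative $w$ is placed, relative to these three, independently of the others. If $c_w\ge0$, put $w$ between the last two in a part of weight $c_w$ of the first population, and above all three in a part of weight $d_w$ of the second. If $c_w<0$, put $w$ between the last two in a part of weight $-c_w$ of the second population, and above all three in a part of weight $d_w$ of the first. Everywhere else put $w$ below all three. Alternatives placed in the same gap are ordered arbitrarily. By \eqref{ca} and \eqref{cb}, all those parts exist.

Let $A$ be the resulting matrix and $F=M+A$. Column $y$ is unchanged, and $A(y,y')=s+s'=M(y',y)-M(y,y')$. Hence
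\[
F(y,y')=F(y',y)=F(u,x)=F(x,u).
\]
For $z\notin\{y,y'\}$ we have $A(\sigma z,y')=d_z$, so $F(\sigma z,y')=F(z,y)$. For $w\notin\{y,y',x,u\}$ we have $A(w,x)-A(w,u)=c_w$, so $F(w,x)=F(w,u)$. Since opposite entries have constant sum, $\sigma F=F$.

The assumptions are strict inequalities, so we may apply this construction to $M+A_0$, with $A_0\in K_y^\circ$ small. We can therefore take $A\in K_y^\circ$. Then $M+A=\sigma M+\sigma A$ with $\sigma A\in K_{y'}^\circ$. If $y\in C^*(M)$, neutrality gives $y'\in C^*(\sigma M)$, against Lemma \ref{conflict}(i).
\end{proof}

\subsection{Construction of the profiles}\label{constr}

Fix $x\in N$ and integers $k,R$ such that
\begin{equation}\label{param}
14\le R\le k,\qquad n>2k^2(k+14).
\end{equation}
Let $Y=N\setminus\{x\}$ and $m=\lfloor (n-1)/k\rfloor$, so that $m\ge 2k(k+14)$. Arrange $Y$ in a table with $k$ columns, called {\it groups} and indexed by $\mathbb Z_k$, and with cyclically ordered rows, called {\it tiers}. Each cell contains one alternative, except that one tier may have empty cells. Each group has at least $m$ elements and inherits a cyclic order from the tiers. For $y\in Y$, we denote by $y'$ the predecessor of $y$ in its group. To list a group {\it forwards} [{\it backwards}] {\it from} $z$ means to rank its elements consecutively, starting with $z$ and following the cyclic order [the opposite cyclic order].

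For $t\in\mathbb Z_k$, let $\rho_t$ be the order $t+1,t+2,\dots,t$ of the groups, from top to bottom. By a random order of weight $\omega$ we mean $\omega$ times its probability distribution. All random choices below are uniform and independent. Let $q_0$ be the weighted profile on $Y$, of weight $k+14$, which is the sum of the following three parts.
\begin{itemize}
\item[(I)] For each $t\in\mathbb Z_k$, with weight $1$: the groups are ordered by $\rho_t$, and each is listed forwards from a random element.
\item[(II)] With weight $6$: the groups are in random order, and each is listed forwards from a random element.
\item[(III)] With weight $8$: the tiers are ranked one after the other in their cyclic order, starting from a random tier, and the elements of each tier are in random order.
\end{itemize}

Let now $y_1,\dots,y_i$ be any sequence of distinct elements of $Y$, with $0\le i\le R-11$, and let $Z=\{y_1,\dots,y_i\}$. We associate with it a matrix $M_i$ in three steps.

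\medskip
\noindent{\it Removed orders.} Let $q_i$ be obtained from $q_0$ by deleting every order in which some $y\in Z$ is above $y'$. In (I) and (II), $y$ is above $y'$ exactly when its group is listed from $y$. In (III), this depends only on the starting tier, and happens for at most two starting tiers. So the deleted weight $\Delta$ satisfies
\[
0\le\Delta\le 2i(k+14)/m\le1.
\]
Put $g=|q_i|=k+14-\Delta$. Let $\hat q_i$ be the weighted profile on $N$ obtained from $q_i$ by placing $x$ last in a share $R/g$ of the weight of each order, and first in the rest.

\medskip
\noindent{\it Added orders.} For $j=1,\dots,i$, let $c_j$ be the group of $y_j$, and let $t_j$ be the first term of $c_j,c_j+1,\dots$ which is not in $\{t_1,\dots,t_{j-1}\}$.\footnote{This is the parking rule of Konheim and Weiss (1966).} Let $\tau_j$ be obtained from the reversal of $\rho_{t_j}$ by moving $c_j$ to the top. Let $f_j$ be the following random order of weight $1$. The groups are ordered by $\tau_j$. The group $c_j$ is listed backwards from $y_j$, and every other group backwards from a random element. Finally, $x$ is inserted immediately below $y_j$. Note that $M_{f_j}\in K_{y_j}$.

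Let $P_i$ be the matrix of $\hat q_i+f_1+\dots+f_i$, a weighted profile of weight $h=g+i$. Denoting by $\chi$ the indicator function of $Z$, we have
\begin{equation}\label{colx}
P_i(w,x)=R+\chi(w),\qquad P_i(x,w)=h-R-\chi(w)\qquad\mbox{for all }w\in Y.
\end{equation}

\noindent{\it Perturbation.} This step only serves to make some inequalities strict. Let $e$ be the uniform distribution on $\mathcal L$. For $z\in Y$, let $e_z$ be the uniform distribution on the orders with $x$ first and $z$ last. Let $\pi_i(z)$ be the largest $l\ge0$ such that the $l$ elements following $z$ in its group all belong to $Z$. It is finite because $i<m$. Moreover, $\pi_i$ does not decrease when the sequence is extended, and
\begin{equation}\label{pi}
\pi_i(y')=\pi_i(y)+1\qquad\mbox{for all }y\in Z.
\end{equation}
Set
\[
M_i=P_i+4M_e-\eta\sum_{z\in Y}\pi_i(z)M_{e_z}.
\]
There are finitely many sequences, so we can use a single small $\eta>0$ for all of them. We take it so small that $2e-\eta\sum_z\pi_i(z)e_z$ is always positive. In particular $M_i\in\Omega$. Note that $M_0$ is the matrix of the positive weighted profile $p_0=\hat q_0+4e$, which has weight $k+18$ and does not depend on $\eta$.

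\subsection{Previous winners cannot win again}\label{excl}

\begin{lemma}\label{used}
If $\eta$ is small enough then, for every sequence as above, $C^*(M_i)\cap Z=\varnothing$.
\end{lemma}

\begin{proof}
Fix $y\in Z$, let $c$ be its group, and write $P=P_i$. We look for $u$ such that Lemma \ref{exchange} applies.

\medskip
\noindent{\it Free groups.} Call a group {\it free} if it is not in $\{t_1,\dots,t_i\}$. For every $j$, none of $c_j,c_j+1,\dots,t_j$ is free. So free groups are disjoint from $Z$. Moreover, in the definition of $\tau_j$ the group $c_j$ overtakes only $c_j+1,\dots,t_j$. Hence $\tau_j$ and $\rho_{t_j}$ rank in opposite ways every pair of groups containing a free one.

Let $G(a,d)$ be the number of the $k+i$ orders $\rho_t$ and $\tau_j$ ranking the group $a$ above the group $d$. The order $\rho_t$ does so exactly when $t\in\{d,d+1,\dots,a-1\}$. Thus, for $a$ free and $d\neq a$,
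\[
G(a,d)=i+|\{t\in\{d,d+1,\dots,a-1\}: t\mbox{ is free}\}|.
\]
It follows that
\begin{equation}\label{G}
G(a,d)\le k\quad\mbox{and}\quad G(d,a)\le k,
\end{equation}
and that $G(a,c)-i$ takes all the values $0,1,\dots,k-i-1$ as $a$ runs through the free groups.

\medskip
\noindent{\it Choice of $u$.} The alternatives $y$ and $y'$ lie in different tiers, so one of those tiers has no empty cell. Fix such a tier. Set $\gamma=4$ if it is the tier of $y$, and $\gamma=8$ if it is the tier of $y'$. Since $R\le k$ and $i\le R-11$, there is a free group $a$ with
\[
G(a,c)=i+k-R+12-\gamma.
\]
Let $u$ be the element of the group $a$ in the fixed tier. Then $u\notin Z$ and $a\neq c$.

Let $\Delta_3\le\Delta$ be the weight deleted from (III). The remaining orders of (III) rank the tier of $y'$ above that of $y$, and the order within each tier is still uniformly random. So they rank $u$ between $y'$ and $y$ with weight $(8-\Delta_3)/2$. They rank $u$ above $y$ with weight $4-\Delta_3/2$ if $\gamma=4$, and with weight $8-\Delta_3$ if $\gamma=8$. In (I), (II) and the $f_j$, the alternative $u$ is never between $y$ and $y'$, and before the deletions it is above $y$ with weight $G(a,c)+3$. Therefore $P(u,y)=G(a,c)+3+\gamma-\Delta'$ for some $\Delta'\in[0,\Delta]$. As $h-R=k+14+i-R-\Delta$, we get
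\begin{equation}\label{level}
1\le P(u,y)-(h-R)\le2,\qquad \tfrac72\le P(u,y)-P(u,y')\le4.
\end{equation}

\noindent{\it Condition \eqref{ca} for $P$.} Every order of $q_i$ ranks $y'$ above $y$, so $P(y',y)\ge g$. By \eqref{colx}, the numbers $s,s'$ associated with $P$ satisfy
\begin{equation}\label{s}
s\ge g-R\ge13,\qquad s'\ge g-(h-R)=R-i\ge11.
\end{equation}
From \eqref{colx} and \eqref{level} we obtain
\[
1\le P(u,y)-P(x,y')\le3,\qquad \tfrac12\le P(x,y)-P(u,y')\le2,
\]
which gives \eqref{ca} for $z=u$ and for $z=x$. We next claim that
\begin{equation}\label{weak}
0\le P(w,y)-P(w,y')\le10\qquad\mbox{for all }w\in Y\setminus\{y,y',u\}.
\end{equation}
In the remaining orders of (I) and (II), $y'$ and $y$ are adjacent, so those orders contribute $0$. The remaining orders of (III) contribute between $0$ and $8$. In $f_j$, no element of $Y$ is between $y$ and $y'$ unless the group $c$ is listed from $y'$, and in that case $y'$ is above $y$. That case has total weight at most $1+i/m\le2$, because $y_j=y'$ for at most one $j$. This proves \eqref{weak}.

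\medskip
\noindent{\it Condition \eqref{cb} for $P$.} Let $w\in Y\setminus\{y,y',u\}$. We have $P(w,x)-P(w,u)=P(u,w)-P(x,w)$. So, by \eqref{colx} and \eqref{s}, it is enough to show that
\begin{equation}\label{tame}
P(w,u)<g\quad\mbox{and}\quad P(u,w)+\chi(w)<g.
\end{equation}
If $w$ is not in the group $a$, then by \eqref{G} both $P(w,u)$ and $P(u,w)$ are at most $k+3+8$, while $g\ge k+13$.

Suppose that $w$ is in the group $a$, so that $\chi(w)=0$. Let $\theta\in(0,1)$ be the probability that $w$ is above $u$ when that group is listed forwards from a random element. For backward listing the probability is $1-\theta$. Let $g_1$ be the weight remaining in (I) and (II), and note that $g_1\ge k+5>i$. Since the group $a$ is disjoint from $Z$, the deletions in (I) and (II) are independent of its starting element, and $a\ne c_j$ for all $j$. Hence
\[
P(w,u)\le\theta g_1+(g-g_1)+(1-\theta)i<g.
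\]
The same argument applies to $P(u,w)$, and \eqref{tame} follows.

\medskip
\noindent{\it From $P$ to $M_i$.} All the inequalities in \eqref{ca} and \eqref{cb} hold for $P$, except that the first one in \eqref{weak} may be an equality. Adding $4M_e$ adds $2$ to every entry and affects none of them. For $\eta$ small, the last term of $M_i$ preserves the strict inequalities. For $w\in Y\setminus\{y,y'\}$, the difference $M_{e_z}(w,y)-M_{e_z}(w,y')$ is $1/2$ if $z=y$, $-1/2$ if $z=y'$, and $0$ otherwise. By \eqref{pi}, the last term of $M_i$ therefore adds exactly $\eta/2$ to the difference in \eqref{weak}. So Lemma \ref{exchange} applies to $M_i$, and $y\notin C^*(M_i)$.
\end{proof}

\begin{proposition}\label{key}
Assume \eqref{param} and $\alpha(k+R+7)<k+2$. Then $C^*(M_0)=\{x\}$, whichever table is used to arrange $Y$.
\end{proposition}

\begin{proof}
Let $T=R-11$ and assume by contradiction that $C^*(M_0)\ne\{x\}$. Suppose that $i<T$ and that distinct $y_1,\dots,y_i$ have been chosen with $C^*(M_i)\ne\{x\}$. Pick $y_{i+1}\in C^*(M_i)\setminus\{x\}$. By Lemma \ref{used} it differs from $y_1,\dots,y_i$, so $M_{i+1}$ is defined.

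The matrices of $\hat q_i$ and $\hat q_{i+1}$ have the same column $x$. Their difference is the matrix of the weighted profile obtained from $q_i-q_{i+1}\ge0$ by placing $x$ first, and so it lies in $K_x$. Since also $\pi_{i+1}\ge\pi_i$ and $M_{e_z}\in K_x$, we have
\[
M_i+M_{f_{i+1}}=M_{i+1}+B\qquad\mbox{for some }B\in K_x.
\]
Lemma \ref{conflict}(ii) gives $C^*(M_{i+1})\ne\{x\}$. By induction we reach a sequence $y_1,\dots,y_T$ with $C^*(M_T)\neq\{x\}$.

Let $v$ be an order ranking first $x$, then the elements of $Z=\{y_1,\dots,y_T\}$, and then the others. As $v+v^r$ has the same matrix as $2e$, we see that $M_T$ is the matrix of the positive weighted profile
\[
\hat q_T+f_1+\dots+f_T+v+v^r+\Big(2e-\eta\sum_{z\in Y}\pi_T(z)e_z\Big).
\]
Move $x$ to the top in every $f_j$, and move it just below $Z$ in $v$. This does not change the matrix. The new weighted profile is positive, has weight at most $(k+14)+T+4=k+R+7$, and ranks $x$ first with weight at least $(k+13)-R+T=k+2$. Lemma \ref{basic}(ii) gives the contradiction $C^*(M_T)=\{x\}$.
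\end{proof}

\subsection{End of the proof}\label{end}

Let $\alpha,\beta,\delta,n$ and $x$ be as in Theorem \ref{main}. Note that $\alpha<2/3$ and $\delta\le(1-\beta)/2\le1/4$. Set
\[
k=\lceil16/\delta\rceil,\qquad R=\lfloor\beta(k+18)\rfloor+1,\qquad R'=k+14-R.
\]
Then $k\le16.25/\delta$ and $k+14\le19.75/\delta$, so that $2k^2(k+14)<(22/\delta)^3\le n$. Since $(1-\beta)k\ge2\delta k\ge32$, we have $R\le\beta k+19\le k$. Since also $R>(k+18)/2$, we have $14\le R'<R$. Finally,
\[
\alpha(k+R+7)\le\alpha(1+\beta)k+26\alpha<(1-\delta)k+18\le k+2.
\]
Thus Proposition \ref{key} applies both to $(k,R)$ and to $(k,R')$.

Construct $p_0$ from $(k,R)$ and any table, and let $M_0$ be its matrix. Then $C^*(M_0)=\{x\}$. The reversal $p_0^r$ is given by the same construction for $(k,R')$, after renaming each group $c$ as $-c$ and inverting the cyclic order of the tiers. Its matrix is the transpose $M_0^\top$, so that $C^*(M_0^\top)=\{x\}$ as well.

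In $p_0$, the alternative $x$ is last with weight at least $R>\beta|p_0|$. Choose a ball $U$ around $M_0$ so small that the following two facts hold. First, $D(W_y,U)=D(W_y,U^\top)=0$ for all $y\ne x$. Second, for large $H$, every element of $\Lambda\cap HU$ is the matrix of a profile $p$ in which more than $\beta|p|$ individuals rank $x$ last. The second fact can be ensured by Lemma \ref{lattice}(i).

Since $D(\Lambda,U)>0$, for arbitrarily large $H$ there is $M\in\Lambda\cap HU$ such that neither $M$ nor $M^\top$ belongs to any $W_y$ with $y\ne x$. The corresponding profile $p$ satisfies $C(p)=C(p^r)=\{x\}$, and Theorem \ref{main} is proved.\qed

\vspace{7mm}

\noindent {\Large{\bf References}}
\vspace{2mm}

\noindent Baharad, E., Nitzan, S., 2002. Ameliorating majority decisiveness through expression of preference intensity. American Political Science Review 96, 745-754.
\vspace{2mm}

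\noindent Baharad, E., Nitzan, S., 2003. The Borda rule, Condorcet consistency and Condorcet stability. Economic Theory 22, 685-688.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2016. On the reversal bias of the Minimax social choice correspondence. Mathematical Social Sciences 81, 53-61. arXiv:1508.05948.
\vspace{2mm}

\noindent Courtin, S., Martin, M., Tchantcho, B., 2015. Positional rules and $q$-Condorcet consistency. Review of Economic Design 19, 229-245.
\vspace{2mm}

\noindent Fishburn, P.C., 1977. Condorcet social choice functions. SIAM Journal on Applied Mathematics 33, 469-489.
\vspace{2mm}

\noindent Holliday, W.H., 2024. An impossibility theorem concerning positive involvement in voting. Economics Letters 236, 111589.
\vspace{2mm}

\noindent Holliday, W.H., 2026. The incompatibility of the Condorcet winner and loser criteria with positive involvement and resolvability. Economics Letters 262, 112868.
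\vspace{2mm}

\noindent Holliday, W.H., Pacuit, E., 2023. Split Cycle: a new Condorcet-consistent voting method independent of clones and immune to spoilers. Public Choice 197, 1-62.
\vspace{2mm}

\noindent Kondratev, A.Y., Nesterov, A.S., 2020. Measuring majority power and veto power of voting rules. Public Choice 183, 187-210.
\vspace{2mm}

\noindent Konheim, A.G., Weiss, B., 1966. An occupancy discipline and applications. SIAM Journal on Applied Mathematics 14, 1266-1274.
\vspace{2mm}

\noindent McGarvey, D.C., 1953. A theorem on the construction of voting paradoxes. Econometrica 21, 608-610.
\vspace{2mm}

\noindent Moulin, H., 1988. Condorcet's principle implies the no show paradox. Journal of Economic Theory 45, 53-64.
\vspace{2mm}

\noindent P\'erez, J., 2001. The strong no show paradoxes are a common flaw in Condorcet voting correspondences. Social Choice and Welfare 18, 601-616.
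\vspace{2mm}

\noindent Saari, D.G., 1995. {\it Basic Geometry of Voting}. Springer, Berlin.
\vspace{2mm}

\noindent Saari, D.G., Barney, S., 2003. Consequences of reversing preferences. The Mathematical Intelligencer 25, 17-31.

\end{document}
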